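# What replaces the semicircle when the projectors of a tomography do not sum to the identity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear state estimation for $n\to\infty$ qubits, with one fixed single-qubit scheme used on every qubit and Poissonian counts, at least one expected per projector. For least-squares estimation of the completely mixed state, the eigenvalues of the error converge to a Wigner semicircle exactly when the weighted projectors sum to the identity. Otherwise their magnitudes are asymptotically log-normal. This replaces the exponential law proposed for the complete scheme of James *et al.* For that scheme and state, the fraction of negative eigenvalues drops to zero near $14.25^n$ counts, the trace-norm error becomes small near $15.35^n$, and the estimate becomes physical sharply at $(16+4\sqrt2)^n\approx21.66^n$.

---

***Introduction.—*** Shot noise usually gives a linearly reconstructed density matrix negative eigenvalues. Knips *et al.* [1] explained this for overcomplete Pauli tomography. There, the spectrum estimated for the completely mixed state approaches a semicircle, whose radius indicates how many counts a physical estimate needs. They also simulated the complete scheme of James *et al.* [2], which projects each qubit on $|0\rangle,|1\rangle,|+\rangle,|{+i}\rangle$. For six qubits they found a much wider spectrum, attributed it to unequal variances, and described it by a two-sided exponential. Later spectral laws and error bounds concern symmetric or Pauli measurements [3–5]. To our knowledge, the limiting spectrum of a general product scheme has not been determined.

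Here we ask which property of a scheme produces the semicircle, and what appears without it. For the completely mixed state, the answer is a dichotomy decided by one $2\times2$ matrix. Unequal variances alone are harmless. Once that matrix is not proportional to the identity, however, the spectrum spreads over exponentially many scales. We determine the bulk, the exponential size of the large eigenvalues, and the edge. The single waiting time of Ref. [1] then splits into three.

Our starting point is Gurvits' operator scaling [6], which for qubits is a Lorentz transformation as in Ref. [7]. The closest earlier use is by Mai and Speicher [8], who rescaled matrix-valued semicircular operators to compute the geometric mean of their singular values. We need the whole distribution, for a random matrix of growing size. General comparison theorems [9] can locate extreme eigenvalues, but for the complete scheme their error parameter exceeds the typical eigenvalue. We therefore argue directly, using quantum reverse hypercontractivity [10] in place of the flatness assumption customary for Dyson equations [11].

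***Linear estimation with a product scheme.—*** A *scheme* consists of finitely many nonzero positive $2\times2$ matrices $F_a$ that span the Hermitian matrices, and Hermitian reconstruction operators $D_a$ with $\sum_a\operatorname{Tr}(F_aZ)D_a=Z$ for all $Z$. Integration times and efficiencies are absorbed in the $F_a$, normalized so that the numbers $\pi_a=\operatorname{Tr}F_a/2$ sum to one. We do not assume $\sum_aF_a=\mathbb 1$. With four operators $F_a$, the only possible reconstruction is the weighted least-squares one (SM 1).

For $n$ qubits, let $d=2^n$, and let a bold index $\mathbf a=(a_1,\dots,a_n)$ denote tensor products. The counts $c_{\mathbf a}$ are independent Poisson variables with means $M\operatorname{Tr}(F_{\mathbf a}\varrho)$. Thus $M$ is the expected total count for white noise, $\varrho=\mathbb 1/d$. Throughout, we assume $M\pi_{\mathbf a}\ge1$ for all $\mathbf a$.

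The estimate is $\tilde\varrho=M^{-1}\sum_{\mathbf a}c_{\mathbf a}D_{\mathbf a}$, and we call it physical if it is positive semidefinite. Its rescaled error is

$$
X=\sqrt M(\tilde\varrho-\varrho)=\sum_{\mathbf a}\xi_{\mathbf a}A_{\mathbf a},\qquad A_a=\sqrt{\pi_a}\,D_a,\qquad \xi_{\mathbf a}=\frac{c_{\mathbf a}-\mathbb Ec_{\mathbf a}}{\sqrt{M\pi_{\mathbf a}}}. \tag{1}
$$

All constants below come from the single-qubit quantities

$$
\varphi(Z)=\sum_aA_aZA_a,\qquad V=\varphi(\mathbb 1). \tag{2}
$$

Let $V_0\ge V_1$ be the eigenvalues of $V$. The scheme is *balanced* if $V_0=V_1$. For least-squares reconstruction, this holds exactly when $\sum_aF_a=\mathbb 1$ (SM 1).

We call a state *admissible* if

$$
\varrho=q\sigma+(1-q)\,\mathbb 1/d,\qquad \operatorname{Tr}(F_{\mathbf a}\sigma)\le n^{C_0}\pi_{\mathbf a}\ \text{ for all }\mathbf a, \tag{3}
$$

with a state $\sigma$ and fixed constants $0\le q<1$ and $C_0$. This includes white noise and, with probability tending to one, Haar-random pure $\sigma$ (SM 2). It excludes states with exponentially enhanced count rates, such as the GHZ state in the complete scheme.

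We write $\tau$ for the normalized trace, $\lambda_j(X)$ for the $j$th largest eigenvalue, and $X_\pm$ for the positive and negative parts. "With high probability" means with probability tending to one as $n\to\infty$.

***Bulk of the spectrum.—*** Define

$$
\kappa=\min_{Z>0,\ \det Z=1}\tau\big(Z\varphi(Z)\big). \tag{4}
$$

The minimizer $Z_*$ is unique. Its eigenvalues are $e^{\pm\beta}$ with $\beta\ge0$, and $\beta=0$ exactly for balanced schemes (SM 1). Let $\mathcal T(x)$ be the probability that a standard Gaussian exceeds $x$.

**Result 1.** *(a) For a balanced scheme and white noise, the eigenvalue distribution of $\kappa^{-n/2}X$ converges weakly, in probability, to the semicircle on $[-2,2]$.*

*(b) For an unbalanced scheme and an admissible state, with high probability, for both signs and uniformly in $t>0$,*

$$
\frac1d\,\#\{j:\lambda_j(\pm X)\ge t\}=\frac12\,\mathcal T\!\left(\frac{\ln t-\frac n2\ln\kappa}{\beta\sqrt n}\right)+O\!\left(\frac{\ln n}{\sqrt n}\right). \tag{5}
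$$

By (a), every informationally complete qubit POVM, however irregular, gives a semicircle under least-squares estimation of white noise. By (b), an unbalanced scheme has no limiting shape on a linear scale. Any window $[\epsilon c_n,c_n/\epsilon]$ with fixed $\epsilon$ contains a vanishing fraction of the magnitudes, whatever the scale $c_n$.

The mechanism is a change of frame. A Lorentz boost of rapidity $\beta$, applied to the Stokes vector of each qubit, balances the noise:

$$
X=\kappa^{n/2}LGL,\qquad L=(Z_*^{-1/2})^{\otimes n}. \tag{6}
$$

Here $G$ has balanced coefficients, and the logarithms of the eigenvalues of $L^2$ are binomially distributed. This alone does not give Eq. (5), because $G$ might map the large eigenspaces of $L$ onto the small ones. SM 3 excludes this by showing that the compression of $G$ to any fixed subspace has few small eigenvalues. SM 4 completes the proof.

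***Large eigenvalues.—*** Physicality is decided far out in the tail of Eq. (5). To describe the tail, define

$$
\Lambda(p)=\begin{cases}\Big(\min_\omega\operatorname{Tr}\big[\omega^{-\gamma}\varphi(\omega^{-\gamma})\big]\Big)^{p/2},\quad \gamma=\frac1p-\frac12, & 0<p<2,\\[1mm] \operatorname{Tr}V^{p/2}, & p\ge2,\end{cases} \tag{7}
$$

where $\omega$ runs over full-rank qubit states.

**Result 2.** *For any scheme, admissible state and fixed $p>0$, there is a constant $C$ such that, with high probability,*

$$
n^{-C}\Lambda(p)^n\le\operatorname{Tr}X_\pm^p\le n^C\Lambda(p)^n. \tag{8}
$$

*If the scheme is unbalanced, $0<h<\ln2$ is fixed and $j=\lceil e^{hn}\rceil$, then in probability*

$$
\frac1n\ln\lambda_j(\pm X)\longrightarrow t(h)=\inf_{p>0}\frac{\ln\Lambda(p)-h}{p}. \tag{9}
$$

The rate in Eq. (8) for $p\ge2$ is that of the noncommutative Khintchine inequality [12]. For $p<2$, that inequality involves an optimization over $n$-qubit operators, whereas Eq. (7) involves one qubit.

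At the edge, the eigenvalues sit on a discrete ladder.

**Result 3.** *For an unbalanced scheme and white noise, there is $c>0$ such that, with high probability,*

$$
\big|\lambda_j(\pm X)-\lambda_j(V^{\otimes n})^{1/2}\big|\le e^{-cn}V_0^{n/2}\qquad\text{for all }j\le e^{cn}. \tag{10}
$$

The proofs are in SM 5 and SM 6.

***Required number of counts.—*** Consider white noise and an unbalanced scheme. An eigenvalue of $\tilde\varrho$ is negative when that of $X$ lies below $-\sqrt M/d$. With high probability, the estimate therefore passes through three stages.

1. For $M=(4\kappa)^ne^{2\beta x\sqrt n}$, the fraction of negative eigenvalues is $\mathcal T(x)/2+o(1)$.

2. The error $\|\tilde\varrho-\varrho\|_1$ equals $\Lambda(1)^n/\sqrt M$ up to polynomial factors. Moreover, $\operatorname{Tr}X_-/\sqrt M-1\le\operatorname{Tr}\tilde\varrho_-\le\operatorname{Tr}X_-/\sqrt M$. Both the error and the total negative weight thus pass from exponentially large to exponentially small as $M^{1/n}$ crosses $\Lambda(1)^2$.

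3. For $M=y(4V_0)^n$ with fixed $y$, the estimate is physical if $y>1$ and unphysical if $y<1$. If $(V_1/V_0)^{k+1}<y<(V_1/V_0)^k$, it has exactly $\sum_{i\le k}\binom ni$ negative eigenvalues.

Between these stages, Eq. (9) shows that the number of negative eigenvalues falls below $e^{hn}$ as $M^{1/n}$ crosses $4e^{2t(h)}$. The three stages are always distinct, since every unbalanced scheme satisfies (SM 1)

$$
10\le4\kappa<\Lambda(1)^2<4V_0. \tag{11}
$$

For balanced schemes the three bases coincide. Their value is $10$ for the Pauli and tetrahedral schemes, in agreement with Ref. [1].

***The complete scheme.—*** For the projectors of Ref. [2], one finds $V=4\cdot\mathbb 1-\sigma_1-\sigma_2$ and

$$
\kappa=\frac{3+\sqrt{17}}2,\qquad \beta=\frac14\ln\frac{5+2\sqrt2}{5-2\sqrt2}\approx0.321. \tag{12}
$$

| Scheme | Law for white noise | $4\kappa$ | $\Lambda(1)^2$ | $4V_0$ |
|---|---|---|---|---|
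| Pauli, tetrahedral | semicircle | $10$ | $10$ | $10$ |
| Complete [2] | log-normal | $6+2\sqrt{17}\approx14.25$ | $\approx15.35$ | $16+4\sqrt2\approx21.66$ |

The exponential law of Ref. [1] has the correct second moment $4^n/M$, but it does not persist for large $n$. The median magnitude is smaller than the root mean square by a factor $(\kappa/4)^{n/2}\approx0.944^n$, up to polynomial factors. The largest magnitude exceeds it by $(1+\sqrt2/4)^{n/2}\approx1.163^n$. For six qubits the logarithmic width $\beta\sqrt n$ is only $0.79$, so the asymptotic shape should not be expected at that size.

***Conclusions.—*** For least-squares estimation of white noise, a product scheme gives a semicircle precisely when its weighted projectors resolve the identity. Otherwise the spectrum is log-normal. Its center and width, the growth of its large eigenvalues, and the threshold for physicality all follow from one single-qubit map. The bulk law and the growth rates extend to the states of Eq. (3). States outside this class, and corrections at a given finite $n$, remain to be treated.

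---

# Supplemental Material

## SM 1: Single-qubit quantities

### Scaling

The $A_a$ span the Hermitian matrices, so $\varphi$ has a positive definite Choi matrix. Hence $\varphi-c\operatorname{Tr}(\cdot)\mathbb 1$ is completely positive for some $c>0$. In every orthonormal basis, and for all $Z\ge0$,

$$
s_{ij}:=\sum_a|\langle i|A_a|j\rangle|^2>0,\qquad \varphi(Z)\ge c\operatorname{Tr}(Z)\mathbb 1. \tag{S1}
$$

In particular $\operatorname{Tr}[Z\varphi(Z)]\ge c(\operatorname{Tr}Z)^2$, so the minima in Eqs. (4) and (7) exist.

Any two positive definite matrices are the points $x=0,1$ of a curve $Z_x=Se^{xT}S^\dagger$ with real diagonal $T$. The function

$$
\operatorname{Tr}[Z_x\varphi(Z_x)]=\sum_{i,j,a}|(S^\dagger A_aS)_{ij}|^2e^{x(T_i+T_j)}
$$

is strictly log-convex unless $T\propto\mathbb 1$. Thus Eq. (4) has a unique critical point $Z_*$, characterized by $\varphi(Z_*)=\kappa Z_*^{-1}$. It equals $\mathbb 1$ exactly when the scheme is balanced.

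The minimizer in Eq. (7) is also unique. Write $Z=\omega^{-\gamma}$, so that the constraint is $\|Z^{-1}\|_{1/\gamma}=1$. If $Z_0\ne Z_1$ were minimizers, $Z_{1/2}$ would have a strictly smaller value. Hölder's inequality applied to $Z_{1/2}^{-1}=(S^\dagger)^{-1}\cdot e^{-T/2}S^{-1}$ gives $\|Z_{1/2}^{-1}\|_{1/\gamma}\le1$. Rescaling to restore the constraint cannot increase the value, a contradiction. The Lagrange condition is

$$
\varphi(\omega^{-\gamma})=\Lambda(p)^{2/p}\omega^{1+\gamma}. \tag{S2}
$$

### The balanced frame

Set

$$
B_a=\kappa^{-1/2}Z_*^{1/2}A_aZ_*^{1/2},\qquad G=\sum_{\mathbf a}\xi_{\mathbf a}B_{\mathbf a},\qquad \psi(Z)=\sum_aB_aZB_a,\qquad \Psi=\psi^{\otimes n}.
$$

Then Eq. (6) holds and $\sum_aB_a^2=\mathbb 1$. The map $\psi$ is self-adjoint, unital and trace preserving. Its Choi matrix is positive definite, so for some $0<\delta<1$,

$$
\psi=(1-\delta)\psi'+\delta\,\tau(\cdot)\mathbb 1, \tag{S3}
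$$

with a unital channel $\psi'$. The eigenvalues of $\psi$ are therefore $1$ and three numbers of modulus at most $1-\delta$.

Write $|T|_1=\tau|T|$ and $|T|_2^2=\tau(T^\dagger T)$. There is $\theta<1$ such that, for all $T$,

$$
\sum_{\mathbf a}|B_{\mathbf a}|_2^2=1,\qquad \|B_{\mathbf a}\|\le\theta^n,\qquad \sum_{\mathbf a}|\tau(TB_{\mathbf a})|^2\le\theta^n|T|_2^2. \tag{S4}
$$

Indeed, if $\|B_a\|=1$, all other $B_b$ would annihilate a common vector, and the family could not span. The last bound holds because the Gram matrix $\tau(B_aB_b)$ has trace one and rank four.

### Criterion for balance

Write $A_a=\frac12\sum_{\mu=0}^3\alpha_{a\mu}\sigma_\mu$ and $F_a=\pi_a\sum_\mu f_{a\mu}\sigma_\mu$. Then $f_{a0}=1$, and $f_a$ lies in the forward light cone. Define

$$
\Sigma=\sum_a\alpha_a\alpha_a^T,\qquad J=\sum_a\pi_af_af_a^T.
$$

The reconstruction identity reads $\sum_a\sqrt{\pi_a}\,\alpha_af_a^T=\mathbb 1_4$. By the Gauss–Markov theorem $\Sigma\ge J^{-1}$, with equality for the least-squares choice $\alpha_a=\sqrt{\pi_a}J^{-1}f_a$. Now

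$$
V=\tfrac14\operatorname{Tr}\Sigma\;\mathbb 1+\tfrac12\sum_{j=1}^3\Sigma_{0j}\sigma_j,\qquad \sum_aF_a=\mathbb 1+\sum_{j=1}^3J_{0j}\sigma_j.
$$

A matrix is block diagonal exactly when its inverse is, which proves the criterion. The Pauli and tetrahedral schemes have $\Sigma=\operatorname{diag}(1,3,3,3)$, so $\kappa=5/2$.

### Proof of Eq. (11)

Equation (4) gives $\operatorname{Tr}[\omega^{-1/2}\varphi(\omega^{-1/2})]\ge2\kappa/\sqrt{\det\omega}\ge4\kappa$. Equality throughout requires $\omega=\mathbb 1/2$ and $Z_*=\mathbb 1$. Choosing $\omega=\mathbb 1/2$ gives $\Lambda(1)^2\le2\operatorname{Tr}V\le4V_0$. These bounds prove both strict inequalities in the unbalanced case, and equality in the balanced case.

The bound $4\kappa\ge10$ is a Lorentz-invariant version of the optimality of tight measurements [13]. Congruence by $Z^{1/2}$ acts on the $\alpha_a$ as a boost $\mathcal B$, so $4\kappa=\min_{\mathcal B}\operatorname{Tr}(\mathcal B\Sigma\mathcal B^T)$. We may therefore assume $\Sigma=J^{-1}$.

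At the minimum, $J'=(\mathcal B\Sigma\mathcal B^T)^{-1}$ is block diagonal. Boosts preserve the light cone, so $\sum_{j=1}^3J'_{jj}\le J'_{00}$. Also $1=J_{00}=(\mathcal B^TJ'\mathcal B)_{00}\ge J'_{00}$. Hence $4\kappa=\operatorname{Tr}J'^{-1}\ge(1+9)/J'_{00}\ge10$.

### The complete scheme

Here $F_a=|a\rangle\langle a|/2$, and the $A_a$ are

$$
\tfrac12(\mathbb 1-\sigma_1-\sigma_2\pm\sigma_3),\qquad\sigma_1,\qquad\sigma_2.
$$

Conjugation by $(\sigma_1+\sigma_2)/\sqrt2$ permutes them. By uniqueness, the minimizers are diagonal in the eigenbasis of $\sigma_1+\sigma_2$, in which

$$
s_{00}=\tfrac12(5+2\sqrt2),\qquad s_{11}=\tfrac12(5-2\sqrt2),\qquad s_{01}=\tfrac32.
$$

Consequently $\kappa=\sqrt{s_{00}s_{11}}+s_{01}$ and $e^{4\beta}=s_{00}/s_{11}$, which is Eq. (12). Finally,

$$
\Lambda(1)^2=\min_{0<x<1}\left[\frac{s_{00}}x+\frac{s_{11}}{1-x}+\frac{2s_{01}}{\sqrt{x(1-x)}}\right]\approx15.350.
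$$

## SM 2: Probabilistic tools

We write $x\lesssim y$ if $x\le n^Cy$ for large $n$. A quantity is *negligible* if it is $O(e^{-cn})$ for some $c>0$. Constants may depend on the scheme, $q$, $C_0$ and fixed exponents, but not on $M$ or $\sigma$.

The matrix $F_{\mathbf a}/(d\pi_{\mathbf a})$ is a mixture of product vectors $\chi$ from a fixed list of size $e^{O(n)}$. For a Haar-random vector $\phi$, we have $\Pr(d|\langle\chi|\phi\rangle|^2>n^2)\le e^{-n^2/2}$. A union bound gives the admissibility claimed after Eq. (3).

For admissible states, the variances $w_{\mathbf a}=\mathbb E\xi_{\mathbf a}^2$ satisfy $1-q\le w_{\mathbf a}\lesssim1$. Since $M\pi_{\mathbf a}\ge1$, the Poisson tail bound gives $\Pr(|\xi_{\mathbf a}|>x)\le2e^{-x^2/(2w_{\mathbf a}+2x)}$. Hence

$$
\mathbb E\max_{\mathbf a}|\xi_{\mathbf a}|^k\lesssim1\qquad\text{for every fixed }k. \tag{S5}
$$

We use three consequences for independent centered variables obeying Eq. (S5).

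**(T1)** For Hermitian $T_{\mathbf a}$ of size at most $d$ and fixed $p\ge2$,

$$
\mathbb E\operatorname{Tr}\Big|\sum\xi_{\mathbf a}T_{\mathbf a}\Big|^p\lesssim\operatorname{Tr}\Big(\sum T_{\mathbf a}^2\Big)^{p/2},\qquad \mathbb E\Big\|\sum\xi_{\mathbf a}T_{\mathbf a}\Big\|\lesssim\Big\|\sum T_{\mathbf a}^2\Big\|^{1/2}.
$$

This follows by symmetrization from the noncommutative Khintchine inequality [12]. For random signs $\epsilon_i$ and $p\ge2$, that inequality states $(\mathbb E\|\sum\epsilon_iT_i\|_p^p)^{1/p}\le C\sqrt p\,\|(\sum T_i^2)^{1/2}\|_p$. The operator norm bound uses $p=n$.

**(T2)** Expanding the square gives $\operatorname{Var}\big(\sum W_{\mathbf{ab}}\xi_{\mathbf a}\xi_{\mathbf b}\big)\lesssim\sum|W_{\mathbf{ab}}|^2$.

**(T3)** For smooth $g$,

$$
\operatorname{Var}g(\xi)\lesssim\sup\sum_{\mathbf a}|\partial_{\mathbf a}g|^2+\sum_{\mathbf a}\sup|\partial_{\mathbf a}^2g|^2.
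$$

To see this, apply the Efron–Stein inequality. Resampling coordinate $\mathbf a$ changes $g$ by at most $D|\partial_{\mathbf a}g(\xi)|+\frac12D^2\sup|\partial_{\mathbf a}^2g|$, where $D$ is the largest change of any coordinate. Equation (S5) bounds the moments of $D$.

## SM 3: Compressions in the balanced frame

Let $G_0=\sum\zeta_{\mathbf a}B_{\mathbf a}$, where the $\zeta_{\mathbf a}$ are independent and centered, have variance one, and obey Eq. (S5). Fix any projector $P$ and any Hermitian $H$ on its range. On that range, define

$$
Y=H+PG_0P,\qquad R=(\eta+iY)^{-1},\qquad m=\mathbb ER,\qquad R^\circ=R-m.
$$

These matrices are extended by zero. We take $n^{-k}\le\eta\le n^k$ for a fixed $k$. All estimates are uniform in $P$ and $H$.

### Concentration

We have $\partial_{\mathbf a}R=-iRB_{\mathbf a}R$ and $\|R\|\le1/\eta$. For $|U|_2=1$ and $g=\tau(UR)$, Eq. (S4) gives

$$
\sum_{\mathbf a}|\partial_{\mathbf a}g|^2\le\theta^n\eta^{-4},\qquad |\partial_{\mathbf a}^2g|\le2\eta^{-3}\theta^n|B_{\mathbf a}|_2.
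$$

By (T3), $\operatorname{Var}\tau(UR)\lesssim\theta^n$.

Let $U_\mu$ be an orthonormal Hermitian eigenbasis of $\Psi$, with eigenvalues $r_\mu$, and put $e_\mu=\operatorname{Var}\tau(U_\mu R)$. Then $\sum_\mu e_\mu\le\eta^{-2}$. For any fixed integer $j\ge1$, Hölder's inequality gives

$$
\mathbb E|\Psi(R^\circ)|_2^2=\sum_\mu r_\mu^2e_\mu\le\Big(\sum_\mu r_\mu^{2j}e_\mu\Big)^{1/j}\Big(\sum_\mu e_\mu\Big)^{1-1/j}\lesssim\Big[\theta\big(1+3(1-\delta)^{2j}\big)\Big]^{n/j}. \tag{S6}
$$

For large $j$ this is negligible.

### Dyson equation

We use the standard expansion [14]

$$
\mathbb E[\zeta f(\zeta)]=\mathbb Ef'(\zeta)+O(\mathbb E|\zeta|^3\sup|f''|)
$$

with $f=\tau(TB_{\mathbf a}R)$ and $\|T\|\le1$. Here $|f''|\le2\eta^{-3}\theta^n|B_{\mathbf a}|_2^2$. Summing over $\mathbf a$ shows that $\mathbb E[iG_0R]-\mathbb E[\Psi(R)R]$ is negligible in $|\cdot|_1$.

By Eq. (S6) and the Cauchy–Schwarz inequality, so is $\mathbb E[\Psi(R)R]-\Psi(m)m=\mathbb E[\Psi(R^\circ)R^\circ]$. Taking the expectation of $(\eta+iY)R=P$ gives, on the range of $P$,

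$$
m=\Gamma^{-1}(P+\Delta),\qquad \Gamma=\eta+iH+P\Psi(m)P, \tag{S7}
$$

with $|\Delta|_1$ negligible. Since $v=\operatorname{Re}m\ge0$, we have $\operatorname{Re}\Gamma=\eta+P\Psi(v)P\ge\eta$, and hence $\|\Gamma^{-1}\|\le1/\eta$.

### Proof of Result 1(a)

For a balanced scheme and white noise, $\kappa^{-n/2}X=G_0$ with $\zeta=\xi$. Take $P=\mathbb 1$, $H=0$ and fixed $\eta\ge2$. Let $m_0>0$ solve $m_0(\eta+m_0)=1$. Equation (S7) gives

$$
m-m_0=\Gamma^{-1}\Delta-m_0\Gamma^{-1}\Psi(m-m_0).
$$

The channel $\Psi$ contracts $|\cdot|_1$, and $m_0\|\Gamma^{-1}\|\le1/4$. So $|m-m_0|_1$ is negligible. By concentration, $\tau(R)\to m_0$ in probability for every $\eta\ge2$. This is the Stieltjes transform of the semicircle on a set with an accumulation point, which proves the claim. ∎

### Few small eigenvalues

We return to general $P$ and $H$, and show that for large $n$,

$$
\mathbb E\,\#\{j:|\lambda_j(Y)|\le\eta\}\le4d\,\eta^\delta. \tag{S8}
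$$

Any matrix with positive definite real part satisfies $\operatorname{Re}\Gamma^{-1}\le(\operatorname{Re}\Gamma)^{-1}$. Equation (S7) therefore implies

$$
\tau(v\Psi(v))\le\tau(v\operatorname{Re}\Gamma)\le1+(\eta+\eta^{-1})\eta^{-1}|\Delta|_1\le2.
$$

Thus $f=\eta v=\mathbb E[\eta^2(\eta^2+Y^2)^{-1}]$ obeys $0\le f\le\mathbb 1$ and $\tau(f\Psi(f))\le2\eta^2$.

Let $\mathcal D(Z)=(1-\delta)Z+\delta\tau(Z)\mathbb 1$. Reverse hypercontractivity (Corollary 14 of Ref. [10], with both exponents equal to $\delta$) states that, for all $f,g\ge0$,

$$
\tau\big(f\,\mathcal D^{\otimes n}(g)\big)\ge\tau(f^\delta)^{1/\delta}\,\tau(g^\delta)^{1/\delta}.
$$

By Eq. (S3), $\Psi(f)=\mathcal D^{\otimes n}(g)$ with $g=\psi'^{\otimes n}(f)$. Here $0\le g\le\mathbb 1$ and $\tau(g)=\tau(f)$. Since $x^\delta\ge x$ on $[0,1]$, we obtain $\tau(f)^{2/\delta}\le2\eta^2$, and so $\tau(f)\le2\eta^\delta$. Each eigenvalue in $[-\eta,\eta]$ contributes at least $1/2$ to $\operatorname{Tr}[\eta^2(\eta^2+Y^2)^{-1}]$. This proves Eq. (S8).

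## SM 4: Proof of the log-normal law

### Spectrum of the compressions

For $t>0$, let $P$ project on the eigenvalues of $L^2$ that are at least $t$, and let $r=\operatorname{rank}P$. At most $n+2$ different projectors occur. The Berry–Esseen theorem gives

$$
r/d=\ell(t):=\Pr\big[\beta(\epsilon_1+\dots+\epsilon_n)\ge\ln t\big]=\mathcal T\!\left(\frac{\ln t}{\beta\sqrt n}\right)+O(n^{-1/2}), \tag{S9}
$$

where the $\epsilon_i$ are independent uniform signs.

Split each count into independent Poisson variables from the two parts of Eq. (3), and condition on those from $\sigma$. Then $PGP=\sqrt{1-q}\,(H+PG_0P)$, in the form treated in SM 3. Choose $\eta=n^{-4/\delta}$. Equation (S8), Markov's inequality and a union bound show that, with high probability, every $PGP$ has at most $d/n$ eigenvalues in $[-\eta,\eta]$ on the range of $P$.

To control signs, put $\eta_0=\eta/n$ and $g(\xi)=\tau\arctan(PGP/\eta_0)$. Then $\partial_{\mathbf a}g=\operatorname{Re}\tau(RB_{\mathbf a})$, where $R$ is the resolvent of $PGP$ at $\eta_0$. Equation (S4) gives

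$$
\sum_{\mathbf a}|\partial_{\mathbf a}g|^2\lesssim\theta^n,\qquad |\partial_{\mathbf a}^2g|\lesssim|B_{\mathbf a}|_2^2,\qquad |\partial_{\mathbf a}^3g|\lesssim\theta^n|B_{\mathbf a}|_2^2.
$$

By (T3), $\operatorname{Var}g$ is negligible. Replace the $\xi_{\mathbf a}$ by $-\xi_{\mathbf a}$, one at a time. This preserves the first two moments, so a third-order Taylor expansion shows that $\mathbb Eg$ changes negligibly in total. Since $g$ is odd, $\mathbb Eg$ is negligible.

For $|\lambda|>\eta$, we have $\arctan(\lambda/\eta_0)=\frac\pi2\operatorname{sgn}\lambda+O(1/n)$. Hence, with high probability, every $PGP$ has $r/2+O(d/n)$ eigenvalues above $\eta$, and $r/2+O(d/n)$ below $-\eta$.

Finally, $\mathbb E\tau(G^2)\lesssim1$. So there is $b=n^C$ such that, with high probability, at most $d/n$ eigenvalues of $G$ exceed $b$ in modulus. The rest of the proof is deterministic.

### Undoing the boost

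Let $n_\pm(t)$ be the fraction of eigenvalues of $\pm LGL$ that are at least $t$.

Take $y$ in the spectral subspace on which $\pm PGP>\eta$, and put $x=L^{-1}y$. Then $\pm\langle x,LGLx\rangle\ge\eta\|y\|^2\ge\eta t\|x\|^2$. The min–max principle gives

$$
n_\pm(\eta t)\ge\ell(t)/2-O(1/n). \tag{S10}
$$

For the converse, consider the vectors $y$ satisfying three conditions:

- $PGy=0$;
- $Py$ lies in the spectral subspace $|PGP|>\eta$;
- $Py$ and $P^\perp y$ lie in the spectral subspace $|G|\le b$.

They form a subspace of dimension at least $d-r-3d/n$. On it,

$$
\eta\|Py\|\le\|PGPy\|=\|PGP^\perp y\|\le b\|P^\perp y\|,
$$

and so $\|Gy\|\le b'\|P^\perp y\|$ with $b'=b(1+b/\eta)$.

For $x=L^{-1}y$, we have $\|x\|\ge\|P^\perp y\|/\sqrt t$. Since $Gy$ lies in the range of $P^\perp$, also $\|LGLx\|\le\sqrt t\,\|Gy\|$. Hence $\|LGLx\|\le b't\|x\|$, and min–max gives

$$
n_+(2b't)+n_-(2b't)\le\ell(t)+3/n. \tag{S11}
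$$

Both $1/\eta$ and $b'$ are polynomial in $n$. By Eq. (S9), multiplying $t$ by a polynomial factor changes $\ell(t)$ by $O(\ln n/\sqrt n)$. Equations (S10) and (S11) therefore give $n_\pm(t)=\ell(t)/2+O(\ln n/\sqrt n)$, uniformly in $t$. With Eq. (6), this proves Result 1(b). ∎

## SM 5: Proof of the growth rates

For $p<2$, let $\omega$ be the minimizer in Eq. (7) and put $Z=\omega^{-\gamma}$. For $p\ge2$, put $\omega=V^{p/2}/\Lambda(p)$ and $Z=\mathbb 1$. Work in the eigenbasis of $\omega$, and write $\omega_i,z_i$ for the eigenvalues. With $u_i=(\Lambda(p)\omega_i)^{2/p}$, Eq. (S2) and the definition of $V$ give, in both cases,

$$
\varphi(Z)=\operatorname{diag}(u_iz_i),\qquad \sum_js_{ij}z_j=u_iz_i. \tag{S12}
$$

Define $h_p=-\sum_i\omega_i\ln\omega_i$ and $t_p=\frac12\sum_i\omega_i\ln u_i$. Then $h_p+pt_p=\ln\Lambda(p)$.

### Upper bound

For $p\ge2$, (T1) gives $\mathbb E\operatorname{Tr}|X|^p\lesssim\Lambda(p)^n$.

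For $p<2$, we have $\|Z^{-1/2}\|_{2/\gamma}=1$ and $1/p=1/2+\gamma$. Hölder's inequality for Schatten quasi-norms gives

$$
\mathbb E\|X\|_p^2\le\mathbb E\big\|(Z^{1/2})^{\otimes n}X(Z^{1/2})^{\otimes n}\big\|_2^2\lesssim\big(\operatorname{Tr}[Z\varphi(Z)]\big)^n=\Lambda(p)^{2n/p}.
$$

Markov's inequality yields the upper bound in Eq. (8).

### Lower bound

We prove that, with high probability and for both signs,

$$
\pm X\text{ has at least }n^{-C}e^{nh_p}\text{ eigenvalues above }n^{-C}e^{nt_p}. \tag{S13}
$$

This implies the lower bound in Eq. (8).

By Eq. (S12), $\nu_{ij}=\omega_is_{ij}z_j/(u_iz_i)$ is a probability distribution with first marginal $\omega$. Call its second marginal $\omega'$. For $p<2$, the distribution $\nu$ is symmetric, so $\omega'=\omega$.

Choose integers $n_{ij}=n\nu_{ij}+O(1)$ summing to $n$, with $n_{01}=n_{10}$ if $p<2$. Let $P_1$ project on the bit strings with $n_{10}+n_{11}$ ones, and $P_2$ on those with $n_{01}+n_{11}$ ones. Let $\Pi$ project on the sum of their ranges, and put $Y=e^{-nt_p}\Pi X\Pi$. The rank $r$ of $P_1$ equals $e^{nh_p}$ up to polynomial factors.

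Define a probability measure $\mu$ by $\int f\,d\mu=\operatorname{Tr}[P_1f(Y)]/r$. We bound its support and its first two moments.

*Support.* We claim $\Pi\varphi^{\otimes n}(\Pi)\Pi\le Ce^{2nt_p}\Pi$.

For $p<2$, we have $\Pi=P_1$, and $Z^{\otimes n}$ has a single eigenvalue $z$ on its range. Then $\Pi\le Z^{\otimes n}/z$, and Eq. (S12) gives the claim.

For $p\ge2$, use $\varphi^{\otimes n}(\Pi)\le V^{\otimes n}$. On $P_1$, this equals $e^{2nt_p}$ up to a constant factor. On $P_2$, its exponential rate is no larger, because $\omega_i/u_i\propto u_i^{p/2-1}$ implies

$$
\sum_i(\omega_i-\omega_i')\ln u_i=s_{01}\Big(\frac{\omega_0}{u_0}-\frac{\omega_1}{u_1}\Big)(\ln u_0-\ln u_1)\ge0.
$$

By (T1), $\|Y\|\lesssim1$ with high probability.

*Mean.* For a string $x$ in $P_1$, the entry $\langle x|X|x\rangle$ has variance $\lesssim\prod_ks_{x_kx_k}$. Equation (S12) gives $s_{ii}<u_i$, so this is exponentially smaller than $e^{2nt_p}$. The mean of $\mu$ is the average of these entries times $e^{-nt_p}$. It is therefore negligible with high probability.

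*Second moment.* Set $S_a=\operatorname{diag}(\omega_i/u_iz_i)^{1/2}A_aZ^{1/2}$, so that $\sum_a|\langle i|S_a|j\rangle|^2=\nu_{ij}$. The Gram matrix $\operatorname{Tr}(S_a^\dagger S_b)$ has trace one and rank four. Its norm is thus some $\theta'<1$.

Consider the quadratic form

$$
\mathcal W=\Big\|P_1\Big(\sum\xi_{\mathbf a}S_{\mathbf a}\Big)P_2\Big\|_2^2.
$$

Its matrix is positive semidefinite, with norm at most $\theta'^n$. Its trace is the $\nu^{\otimes n}$-probability that the two strings lie in $P_1$ and $P_2$. By Stirling's formula, this probability is at least $n^{-C}$.

Since $w_{\mathbf a}\ge1-q$, the mean of $\mathcal W$ is $\gtrsim1$. By (T2), its variance is negligible. So $\mathcal W\gtrsim1$ with high probability.

The diagonal factors in $S_{\mathbf a}$ are constant on the ranges of $P_1$ and $P_2$. Also $\sum_i(\omega_i'-\omega_i)\ln z_i=0$ in both regimes of $p$. Hence $\|P_1XP_2\|_2^2$ equals $e^{n(h_p+2t_p)}\mathcal W$ up to a constant factor, and

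$$
\int x^2d\mu\ge e^{-2nt_p}\|P_1XP_2\|_2^2/r\gtrsim1.
$$

*Conclusion.* With high probability, $\mu$ is supported in $[-b,b]$, has second moment at least $1/b$, and has negligible mean, for some $b=n^C$. Thus $\int|x|\,d\mu\ge b^{-2}$, and $\int x_\pm\,d\mu\ge1/(3b^2)$ for large $n$. It follows that

$$
\mu\big(\pm x\ge1/(6b^2)\big)\ge1/(6b^3).
$$

The number of eigenvalues of $Y$ in any set is at least $r$ times its $\mu$-measure. Interlacing transfers these counts to $X$ and proves Eq. (S13).

### Ordered eigenvalues

The inequality $j\,\max\{\lambda_j(\pm X),0\}^p\le\operatorname{Tr}X_\pm^p$ gives the upper bound in Eq. (9). For the lower bound, we check that $\omega$ depends continuously on $p$ and that $h_p$ covers $(0,\ln2)$.

For $p<2$, Eq. (S1) and the trial state $\mathbb 1/2$ give

$$
c(\operatorname{Tr}\omega^{-\gamma})^2\le\Lambda(p)^{2/p}\le4^\gamma\operatorname{Tr}V. \tag{S14}
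$$

Compactness and uniqueness then imply continuity on $(0,2)$. As $p\to0$, Eq. (S14) forces $\omega\to\mathbb 1/2$, so $h_p\to\ln2$.

As $p\uparrow2$, Eqs. (S1), (S2) and (S14) keep $\omega$ bounded away from singular matrices. Hence $Z\to\mathbb 1$ and $\omega\to V/\operatorname{Tr}V$, which gives continuity at $p=2$. As $p\to\infty$, we have $h_p\to0$ because $V_0>V_1$.

Let $p_*=\sup\{p:h_p>h\}$. Then $h_{p_*}=h$, and there are values $p$ arbitrarily close to $p_*$ with $h_p>h$. For each of them, Eq. (S13) gives $\lambda_j(\pm X)\gtrsim e^{nt_p}$. Since $t_p\to t_{p_*}=(\ln\Lambda(p_*)-h)/p_*\ge t(h)$, Eq. (9) follows. ∎

## SM 6: Proof of the ladder at the edge

Work in the eigenbasis of $V$, with $V|0\rangle=V_0|0\rangle$. Let $P$ project on the strings with at most $k=\lfloor\epsilon n\rfloor$ ones, and let $r=\operatorname{rank}P$. Then $r=e^{n\mathsf h(\epsilon)+o(n)}$, where $\mathsf h$ is the binary entropy. For white noise, $\mathbb EX^2=V^{\otimes n}$.

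First, (T1) gives

$$
\mathbb E\|P^\perp XP^\perp\|\lesssim V_0^{n/2}(V_1/V_0)^{k/2}.
$$

Second, two strings in $P$ are both zero in at least $n-2k$ places. Therefore

$$
\mathbb E\|PXP\|_2^2\le r^2C^ks_{00}^n,\qquad s_{00}=V_0-s_{01}<V_0.
$$

Third, (T2) gives

$$
\operatorname{Var}\langle x|X^2|y\rangle\lesssim\prod_{i=1}^n\operatorname{Tr}\big[\varphi(|x_i\rangle\langle x_i|)\,\varphi(|y_i\rangle\langle y_i|)\big].
$$

The matrix $\varphi(|0\rangle\langle0|)$ is positive definite with trace $V_0$. The trace of its square is thus some $\chi<V_0^2$, and

$$
\mathbb E\|P(X^2-V^{\otimes n})P\|_2^2\lesssim r^2C^k\chi^n.
$$

Fix $\epsilon>0$ small enough that the factors $r^2C^k$ do not close these exponential gaps. In units where $V_0=1$, the matrices $P^\perp XP^\perp$, $PXP$ and $P(X^2-V^{\otimes n})P$ then have negligible norm with high probability.

Consequently, $X$ is negligibly close to $PXP^\perp+P^\perp XP$. The nonzero eigenvalues of that matrix are the nonzero singular values of $P^\perp XP$, taken with both signs. Their squares are eigenvalues of $PX^2P-(PXP)^2$, which is negligibly close to $PV^{\otimes n}P$. Weyl's inequality and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ give Eq. (10). ∎

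For a balanced scheme and white noise, Result 1(a) and (T1) give $\lambda_1(-X)=\kappa^{n/2}$ up to polynomial factors. The base of the physicality threshold is then $4\kappa=4V_0$, as stated in the main text.
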